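\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\title{On Representing Nonconvex Quadratically Constrained Quadratic Programs via Graph Neural Networks:\\ A Hidden-Convexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratically constrained quadratic programs (QCQPs) can be encoded as tripartite graphs and processed by graph neural networks (GNNs). Wu et al.\ proved that message-passing GNNs approximate the feasibility, boundedness, optimal value and optimal solution of \emph{convex} QCQPs of a given size, under a given distribution. In this work, we extend their theorem to nonconvex QCQPs that become convex after a change of variables, which the network is not told. A single sequence of networks converges on every such instance of every size. We then show that the extension is sharp. Take any set of quadratic terms and any interval of values for the variables, and consider all QCQPs built from nonnegative combinations of these terms. Either one scalar change of variable convexifies all the terms, once redundant values are discarded, and message passing is universal; or GNNs need order linear in the number of variables to predict any one of \textit{feasibility}, \textit{optimal value} and \textit{optimal solution}.
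\end{abstract}

\section{Introduction}

A \textit{quadratically constrained quadratic program} (QCQP) minimizes a quadratic function subject to quadratic inequalities and bounds on the variables. Many QCQPs of practical interest, such as models of power flow, are nonconvex. General nonconvex QCQPs contain binary programming. Some of them, however, have \textit{hidden convexity}: a nonlinear substitution turns them into convex programs \citep{xia,fhlw}.

\textit{Graph neural networks} (GNNs) are a common tool for learning to solve such problems, and their expressive power is well understood in the convex case. Universal approximation theorems are known for linear programs \citep{chenlp}, convex quadratic programs \citep{chenqp}, second-order cone programs \citep{li} and, with a tripartite graph representation, convex QCQPs \citep{wu}. For semidefinite programs, \citet{qian} show that standard message passing fails and that a higher-order architecture is expressive enough. Without convexity, \citet{wu} and \citet{chenqp} give instances on which \textit{message-passing GNNs} (MP-GNNs) fail. Positive results for mixed-integer problems rely on random features, or on assumptions about the outcome of the Weisfeiler--Leman (WL) test on the instance \citep{chenmilp,chenqp}.

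\citet{wu} regard convexity as essential to their theorem, and they leave open what stronger architectures can do without it. This raises the question of \textit{exactly which families of QCQPs can be represented by MP-GNNs, and whether higher-order GNNs represent more}. We answer it for all families generated by a set of quadratic terms over an interval. Our contributions are the following.

\begin{itemize}
\item \textbf{Universality Beyond Convexity.} The tripartite MP-GNNs of \citet{wu}, without modification, are universal for hidden convex QCQPs (Theorem~\ref{thm:main}). The approximating sequence depends on neither the size nor the distribution, and it converges on every instance.

\item \textbf{A Complete Dichotomy.} A family is represented by MP-GNNs if and only if it is convexifiable by one scalar change of variable, in the sense of Definition~\ref{def:convexifiable}. For every other family, GNNs of order $o(n)$ fail (Theorem~\ref{thm:dichotomy}).

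\item \textbf{Explicit Families.} If the variables range over the whole line, the theorem of \citet{wu} is optimal up to one separable exception. On a half-line it is not: for example, MP-GNNs represent all QCQPs in nonnegative variables whose linear and off-diagonal coefficients are nonpositive.
\end{itemize}

The form of our dichotomy is modeled on results for valued constraint satisfaction over \emph{finite} domains. These include the complexity dichotomy of \citet{tz}, the definability dichotomy of \citet{dw}, and the characterization of WL-invariant problems by \citet{bb}. Over the reals, \citet{bjo} relate tractability to a form of convexity when linear constraints are available. We do not assume that they are available, and this is what allows nonlinear changes of variable to appear.

\subsection*{Notations}
We write $[n]=\{1,\dots,n\}$. A \emph{box} is a product of closed intervals, called its \emph{sides}, which may be unbounded or single points. A \emph{quadratic} is a real polynomial of degree at most two. Its Hessian $\nabla^2 g$ is a constant matrix.

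\section{Graph Representation of QCQPs}

\subsection{Quadratically Constrained Quadratic Programs}

We consider the problem
\begin{equation}\label{eq:qcqp}
\min_{x\in B}\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le 0\ \ (i\in[m]),\qquad
f_i(x)=\tfrac12x^\top Q^ix+(p^i)^\top x+b^i,
\end{equation}
where the $Q^i$ are symmetric, $b^0=0$, and $B=\{x\in\R^n:x^{\mathrm L}\le x\le x^{\mathrm U}\}$. Bounds may be infinite. The instance is \emph{convex} if all $Q^i$ are positive semidefinite.

\begin{definition}[Hidden convexity]\label{def:hidden}
The functions $f_0,\dots,f_m$ are \emph{hidden convex} on a nonempty box $B'$ if at least one of the following holds.
\begin{itemize}
\item[(a)] For each side $j$ of $B'$ that is not a point, there is a $C^1$ diffeomorphism $\varphi_j$ from an open interval onto the interior of that side, such that every $f_i$ becomes convex under the substitution $x_j=\varphi_j(t_j)$. The other variables are set to their only value.
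\item[(b)] The function $\max_{0\le i\le m} f_i$ has bounded sublevel sets in $B'$. Moreover, there are a convex set $C\subseteq\R^d$ and a map $\Theta$, differentiable near $C$, such that $\Theta(C)=B'$ and every $f_i\circ\Theta$ is convex on $C$.
\end{itemize}
An instance is hidden convex if its functions are hidden convex on $B$, or if $B$ is empty.
\end{definition}

Every convex instance is hidden convex. In (b), the map $\Theta$ may mix coordinates and need not be injective. Neither case requires a constraint qualification.

To ask which \emph{families} of problems can be represented, we describe a family by its building blocks.

\begin{definition}[Families of QCQPs]\label{def:family}
Let $D\subseteq\R$ be a closed interval with nonempty interior. Let $\Gamma$ be any set of quadratics, called \emph{terms}, each in finitely many variables. A \emph{$\Gamma$-function} is a constant plus a finite nonnegative combination of terms, each applied to a tuple of distinct variables. The family $\cG(\Gamma,D)$ consists of all instances in which every $f_i$ is a $\Gamma$-function and $\emptyset\ne B\subseteq D^n$. We write $\cK$ for the set of functions obtained from $\Gamma$-functions by fixing some variables, possibly none, at values in $D$.
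\end{definition}

Convex QCQPs arise when $D=\R$ and $\Gamma$ is the set of all convex quadratics.

\begin{definition}[Convexifiable families]\label{def:convexifiable}
The pair $(\Gamma,D)$ is \emph{convexifiable} if at least one of the following holds.
\begin{itemize}
\item[(I)] There are extended reals $\inf D\le\alpha\le\beta\le\sup D$ such that every term, with all arguments in $D$, is nonincreasing in each $x_j$ where $x_j\le\alpha$ and nondecreasing in each $x_j$ where $x_j\ge\beta$. If $\alpha<\beta$, there is also a $C^1$ diffeomorphism $\varphi$ from an open interval onto $(\alpha,\beta)$ such that $g(\varphi(t_1),\dots,\varphi(t_r))$ is convex for every $g\in\cK$.
\item[(II)] There is $a\in\R$ such that every term is an affine function of the squares $(x_j-a)^2$.
\end{itemize}
\end{definition}

In (I), moving a variable toward $[\alpha,\beta]$ never hurts, and the problem on $(\alpha,\beta)$ is convex in the coordinate $t$. It suffices to check this convexity for the terms, with any subset of their variables fixed. In (II), the problem is a linear program in the squares.

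\subsection{Tripartite Representation of QCQPs}

We use the representation of \citet{wu}. Let $a^i_v$ be the coefficient in $f_i$ of a monomial $v=x_jx_k$. The graph has three types of nodes.
\begin{itemize}
\item \textbf{Variable nodes} $u_j\in V_1$, with feature $(p^0_j,x_j^{\mathrm L},x_j^{\mathrm U})$. Infinite bounds are encoded by indicators.
\item \textbf{Quadratic nodes} $v\in V_2$, one for each degree-two monomial that occurs in some $f_i$, with feature $2a_v^0$.
\item \textbf{Constraint nodes} $c_i\in V_3$, with feature $b^i$.
\end{itemize}
The edge weights are symmetric. The weight $w(u_j,v)$ is the exponent of $x_j$ in $v$, while $w(u_j,c_i)=p^i_j$ and $w(v,c_i)=2a^i_v$. All other pairs have weight zero, and a zero weight means that there is no edge. We identify an instance with its graph.

\begin{definition}[Space of QCQP-graphs]
Let $\cG$ be the set of all instances of all sizes, convex or not. A \emph{stratum} is obtained by fixing $m$, $n$, the set of zero coefficients and the set of infinite bounds. Each stratum is an open subset of a Euclidean space, and $\cG$ carries the topology of the disjoint union of its countably many strata. For fixed $(m,n)$, this gives the usual Borel sets.
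\end{definition}

\section{Theoretical Results}

\subsection{Tripartite MP-GNNs}

The architecture is also that of \citet{wu}. An embedding layer maps the feature of each node $\nu$ to a vector $h^\nu$, with one function per node type. Each message-passing layer then performs four updates, with its own functions $g_l$ and $\rho_l$:
\begin{align*}
h^v&\gets g_1\Big(h^v,\ \sum_u w(u,v)\rho_1(h^u)\Big),\\
h^c&\gets g_2\Big(h^c,\ \sum_u w(u,c)\rho_2(h^u),\ \sum_v w(v,c)\rho_3(h^v)\Big),\\
h^v&\gets g_3\Big(h^v,\ \sum_c w(c,v)\rho_4(h^c)\Big),\\
h^u&\gets g_4\Big(h^u,\ \sum_c w(c,u)\rho_5(h^c),\ \sum_v w(v,u)\rho_6(h^v)\Big).
\end{align*}
Let $s_l$ be the sum of the final vectors over $V_l$. A graph-level network outputs $f_{\mathrm{out}}(s_1,s_2,s_3)$. A node-level network outputs $f_{\mathrm{out}}(h^{u_j},s_1-h^{u_j},s_2,s_3)$ for each $j\in[n]$. All component functions are continuous, so each network is defined and continuous on $\cG$.

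\begin{definition}[Target mappings]
The mappings $\Phi_{\mathrm{feas}},\Phi_{\mathrm{bound}}:\cG\to\{0,1\}$ indicate that an instance is feasible, and that it is feasible with finite infimum, respectively. In the latter case $\Phi_{\mathrm{opt}}$ is that infimum, and otherwise it is $0$. A \emph{solution mapping} for a set $\cH\subseteq\cG$ is a Borel map $\Phi_{\mathrm{sol}}$ on $\cG$ with the following property. If $G\in\cH$ has an optimal solution, then $\Phi_{\mathrm{sol}}(G)$ is one, and it is the one of least Euclidean norm when $G$ is convex.
\end{definition}

On convex instances, these agree with the targets of \citet{wu} wherever the latter are defined.

\subsection{Universal approximation for hidden convex QCQPs}

From now on, $\cH$ is the set of all instances that are hidden convex or belong to $\cG(\Gamma,D)$ for some convexifiable pair. A \emph{feature map} is a tripartite MP-GNN without its readout. Two nodes, possibly in different graphs, have the same \emph{color} if they have the same type and every feature map assigns them the same vector. Let $S(G)\subseteq\R^n$ be the subspace of vectors that are constant on each color class of variables. The output of every node-level network lies in $S(G)$. The key lemma says that nothing is lost by this restriction.

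\begin{lemma}\label{lem:key}
Let $G\in\cH$. For every feasible $x$ there is a feasible $y\in S(G)$ with $f_0(y)\le f_0(x)$.
\end{lemma}

For convex problems, $y$ is obtained by averaging $x$ over the color classes \citep{chenlp,chenqp,wu}. Here that average may be infeasible. We instead average a \emph{descent direction}, which the hidden convex structure supplies. This does not require the change of variables to respect the colors.

\begin{theorem}\label{thm:main}
There is a solution mapping $\Phi_{\mathrm{sol}}$ for $\cH$ such that, for each $\Phi\in\{\Phi_{\mathrm{feas}},\Phi_{\mathrm{bound}},\Phi_{\mathrm{opt}},\Phi_{\mathrm{sol}}\}$, one sequence $F_1,F_2,\dots$ of tripartite MP-GNNs satisfies
\[
\lim_{r\to\infty}F_r(G)=\Phi(G)\qquad\text{for every }G\in\cH.
\]
Consequently, if $\mathbb P$ is any Borel probability measure on $\cG$ under which almost every instance lies in $\cH$, and $\delta,\varepsilon>0$, then
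\[
\mathbb P\{\|F_r(G)-\Phi(G)\|>\delta\}<\varepsilon\qquad\text{for all sufficiently large }r.
\]
\end{theorem}

Theorem~1 of \citet{wu}, with one network for each target, follows by taking $\mathbb P$ supported on convex instances of one size. Lemma~\ref{lem:key} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:main}.

\subsection{GNNs of sublinear order cannot represent any other family}\label{sec:negative}

We now show that no further family $\cG(\Gamma,D)$ can be added to Theorem~\ref{thm:main}, even with much stronger networks. Let $k$-WL be the $k$-dimensional (folklore) WL test on the tripartite graph, with types, features and weights as labels. A \emph{model of order $k$} is any predictor with two properties: its graph-level outputs agree on graphs that $k$-WL does not distinguish, and its node-level outputs are equivariant under re-indexing. Tripartite MP-GNNs have order $1$. The usual invariant and folklore GNNs on $k$-tuples of nodes have order $k$ \citep{al}.

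The obstruction to universality is local.

\begin{definition}[Saddles]
Let $W_+$ (respectively $W_-$) be the set of interior points of $D$ at which some univariate member of $\cK$ has positive (respectively negative) derivative. Put $W=W_+\cap W_-$. A \emph{saddle} of $(\Gamma,D)$ is a function $g\in\cK$ of $r\ge1$ variables together with a point $a\in W^r$, such that $\nabla g(a)=0$ and $\nabla^2g$ has a negative eigenvalue.
\end{definition}

\begin{proposition}\label{prop:rigid}
If $(\Gamma,D)$ has no saddle, then it is convexifiable.
\end{proposition}

This is the main structural step, since it produces one change of variable that serves all terms at once. Under $x_j=\varphi(t_j)$, convexity of $g$ amounts to
\begin{equation}\label{eq:psi}
h^\top\nabla^2g\,h+\sum_j\psi(x_j)\,\partial_jg(x)\,h_j^2\ \ge\ 0\qquad\text{for all }x,h,
\end{equation}
where $\psi\circ\varphi=\varphi''/(\varphi')^2$. This is a system of \emph{linear} inequalities in the unknown function $\psi$. If it has no solution, there is a dual certificate. We turn that certificate into a saddle by gluing together copies of it at many scales.

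\begin{proposition}\label{prop:hard}
Suppose that $(\Gamma,D)$ has a saddle. There is a constant $C$ such that, for every $k\ge1$, the family $\cG(\Gamma,D)$ contains instances $G_0,G_1,G_0',G_1'$ with bounded boxes, at least $k$ variables and at most $Ck$ nodes, for which:
\begin{itemize}
\item[(i)] $k$-WL does not distinguish $G_0'$ from $G_1'$, but only $G_0'$ is feasible;
\item[(ii)] $k$-WL does not distinguish $G_0$ from $G_1$, both are feasible, and their optimal values differ by at least $1/2$;
\item[(iii)] for some $\delta>0$, the output of every equivariant model on $G_0$ is at distance more than $\delta$ from every optimal solution.
\end{itemize}
\end{proposition}

The two propositions are proved in Appendix~\ref{app:negative}. Together with Theorem~\ref{thm:main} they give the dichotomy. In its statement, the error of a predicted solution is its distance to the set of optimal solutions, and is zero if that set is empty.

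\begin{theorem}\label{thm:dichotomy}
For every pair $(\Gamma,D)$, the following are equivalent.
\begin{itemize}
\item[(i)] $(\Gamma,D)$ has no saddle.
\item[(ii)] $(\Gamma,D)$ is convexifiable.
\item[(iii)] Theorem~\ref{thm:main} holds with $\cG(\Gamma,D)$ in place of $\cH$.
\item[(iv)] For some function $k(n)=o(n)$ and at least one of the tasks feasibility, optimal value and optimal solution, the following holds. For every size $(m,n)$, every distribution on the instances of that size in $\cG(\Gamma,D)$, and all $\delta,\varepsilon>0$, some model of order $k(n)$ has error greater than $\delta$ with probability less than $\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:rigid} gives (i)$\Rightarrow$(ii), Theorem~\ref{thm:main} gives (ii)$\Rightarrow$(iii), and (iii) gives (iv) with $k(n)=1$. Finally, suppose that there is a saddle and that $k(n)=o(n)$. For large $k$, the instances of Proposition~\ref{prop:hard} satisfy $k(n)\le k$. The uniform distributions on $\{G_0',G_1'\}$, on $\{G_0,G_1\}$ and on $\{G_0\}$ then refute (iv) for the three tasks.
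\end{proof}

\section{Examples}

\subsection{Variables on the whole line}

\begin{corollary}\label{cor:line}
For $D=\R$, the conditions of Theorem~\ref{thm:dichotomy} hold if and only if all terms are convex or case (II) of Definition~\ref{def:convexifiable} holds.
\end{corollary}

The proof is in Appendix~\ref{app:line}. This makes precise the sense in which convexity is essential. On other intervals it is not essential, as the next two examples show.

\subsection{Nonnegative variables}

Let $D=[0,\infty)$ and $\Gamma=\{x_1^2,\,-x_1^2,\,-x_1,\,-x_1x_2\}$. The family consists of the QCQPs with $x^{\mathrm L}\ge0$ in which all linear and off-diagonal coefficients are nonpositive. Problems with this sign pattern are known to have exact convex relaxations \citep{kk}. The diagonals are arbitrary, so every $Q^i$ may have up to $n$ negative eigenvalues. One example is the minimization of the loss $\sum g_{jk}(x_j-x_k)^2$ in a resistive network with conductances $g_{jk}\ge0$, under bounds on the voltages $x_j$ and upper bounds on the injections $\sum_kg_{jk}x_j(x_j-x_k)$.

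With $\varphi(t)=\sqrt t$, the terms become $\pm t_1$, $-\sqrt{t_1}$ and $-\sqrt{t_1t_2}$, which are convex. Case (I) holds with $\alpha=0$ and $\beta=\infty$, so MP-GNNs are universal. If the single term $x_1$ is added, then $x_1-x_1^2$ has a saddle at $1/2$, and all GNNs of sublinear order fail.

\subsection{A threshold in the domain}

Let $\Gamma=\{x_1x_2,\ (x_1-2)^2\}$ and $D=[c,\infty)$. MP-GNNs are universal for this family exactly when $c\ge1$.

For $c\ge1$, take $\alpha=c$, $\beta=\infty$ and $\varphi=\exp$. The function $e^{t_1+t_2}$ is convex, and $(e^t-2)^2$ has second derivative $4e^t(e^t-1)\ge0$. For $c<1$, choose $a$ with $\max(c,0)<a<1$, so that $a\in W$. Put $\lambda=a/(2-a)<1$. Then
\[
x_1x_2+\tfrac\lambda2\big((x_1-2)^2+(x_2-2)^2\big)
\]
is stationary at $(a,a)$, and its Hessian has the eigenvalue $\lambda-1<0$.

\subsection{Discussions}

Like the theorem it extends, Theorem~\ref{thm:main} concerns expressive power and gives no bound on the size of the networks. The necessity in Theorem~\ref{thm:dichotomy} is a statement about families, not about individual instances. It applies when the objective and the constraints are built from the same terms and arbitrary bounds within $D$ are allowed. We do not classify families with separate sets of terms for the objective and the constraints.

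\section{Conclusions}

Tripartite MP-GNNs represent hidden convex QCQPs without access to the change of variables, and one sequence of networks serves all sizes and distributions. Among families generated by quadratic terms, convexifiability is the exact condition for universality. There is no intermediate case: order one suffices, or no sublinear order does. Bounds on the network size for the nonconvex families found here remain to be determined.

\begin{thebibliography}{99}
\small
\bibitem[Azizian and Lelarge(2021)]{al} W.~Azizian and M.~Lelarge. Expressive power of invariant and equivariant graph neural networks. \emph{ICLR}, 2021.
\bibitem[Barto and Butti(2022)]{bb} L.~Barto and S.~Butti. Weisfeiler-Leman invariant promise valued CSPs. \emph{CP}, 2022. arXiv:2205.04805.
\bibitem[Bodirsky et~al.(2012)]{bjo} M.~Bodirsky, P.~Jonsson, and T.~von Oertzen. Essential convexity and complexity of semi-algebraic constraints. \emph{Logical Methods in Computer Science}, 8(4), 2012.
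\bibitem[Bollob\'as(1988)]{bol} B.~Bollob\'as. The isoperimetric number of random regular graphs. \emph{European Journal of Combinatorics}, 9, 1988.
\bibitem[Cai et~al.(1992)]{cfi} J.-Y.~Cai, M.~F\"urer, and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.
\bibitem[Chen et~al.(2023a)]{chenlp} Z.~Chen, J.~Liu, X.~Wang, J.~Lu, and W.~Yin. On representing linear programs by graph neural networks. \emph{ICLR}, 2023.
\bibitem[Chen et~al.(2023b)]{chenmilp} Z.~Chen, J.~Liu, X.~Wang, J.~Lu, and W.~Yin. On representing mixed-integer linear programs by graph neural networks. \emph{ICLR}, 2023.
\bibitem[Chen et~al.(2025)]{chenqp} Z.~Chen, X.~Chen, J.~Liu, X.~Wang, and W.~Yin. Expressive power of graph neural networks for (mixed-integer) quadratic programs. \emph{ICML}, 2025. arXiv:2406.05938.
\bibitem[van~den~Dries(1998)]{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
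\bibitem[Fatkhullin et~al.(2024)]{fhh} I.~Fatkhullin, N.~He, and Y.~Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.
\bibitem[Fatkhullin et~al.(2025)]{fhlw} I.~Fatkhullin, N.~He, G.~Lan, and F.~Wolf. Global solutions to non-convex functional constrained problems with hidden convexity. arXiv:2511.10626, 2025.
\bibitem[Hanson(1981)]{hanson} M.~A.~Hanson. On sufficiency of the Kuhn--Tucker conditions. \emph{Journal of Mathematical Analysis and Applications}, 80, 1981.
\bibitem[Hella(1996)]{hella} L.~Hella. Logical hierarchies in PTIME. \emph{Information and Computation}, 129, 1996.
\bibitem[Kim and Kojima(2003)]{kk} S.~Kim and M.~Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. \emph{Computational Optimization and Applications}, 26, 2003.
\bibitem[Li et~al.(2026)]{li} R.~Li, E.~Liang, and M.~Chen. On the universality and complexity of GNN for solving second-order cone programs. \emph{ICLR}, 2026.
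\bibitem[Qian and Morris(2026)]{qian} C.~Qian and C.~Morris. On the expressive power of GNNs to solve linear SDPs. \emph{ICML}, 2026. arXiv:2604.27786.
\bibitem[Thapper and \v{Z}ivn\'y(2016)]{tz} J.~Thapper and S.~\v{Z}ivn\'y. The complexity of finite-valued CSPs. \emph{Journal of the ACM}, 63(4), 2016.
\bibitem[Dawar and Wang(2015)]{dw} A.~Dawar and P.~Wang. A definability dichotomy for finite valued CSPs. \emph{CSL}, 2015. arXiv:1504.03543.
\bibitem[Wu et~al.(2025)]{wu} C.~Wu, Q.~Chen, A.~Wang, T.~Ding, R.~Sun, W.~Yang, and Q.~Shi. On representing convex quadratically constrained quadratic programs via graph neural networks. \emph{TMLR}, 2025. arXiv:2411.13805.
\bibitem[Xia(2019)]{xia} Y.~Xia. A survey of hidden convex optimization. arXiv:1902.10921, 2019.
\end{thebibliography}

\appendix

\section{Detailed proof of main theorem}\label{app:main}

\subsection{Sketch of the proof}

\begin{itemize}
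\item[(i)] \textbf{Colors.} The colors determine the restriction of an instance to $S(G)$. At a point of $S(G)$, the gradients summed over a color class lie in $S(G)$.
\item[(ii)] \textbf{Descent.} Under hidden convexity, this lets us move descent directions into $S(G)$, which proves Lemma~\ref{lem:key}.
\item[(iii)] \textbf{Approximation.} The targets of the restricted problem are continuous on each member of an increasing sequence of compact sets that covers $\cG$. We apply the Stone--Weierstrass theorem on each member.
\end{itemize}

\subsection{Colors on the tripartite graph representation}

Our colors play the role of the stable colors of the tripartite WL test. The facts in this subsection correspond to those used by \citet{wu} in the convex case. We prove them for arbitrary instances. Let $G(K)$ be the set of nodes of $G$ with color $K$. Write $G\approx G'$ if $|G(K)|=|G'(K)|$ for all $K$.

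\begin{lemma}\label{lem:colors}
\begin{itemize}
\item[(i)] Nodes of the same color have the same input feature.
\item[(ii)] For colors $J,K$, the sum $w(J,K)\coloneqq\sum_{\mu\in G(K)}w(\nu,\mu)$ is the same for all graphs $G$ and all $\nu\in G(J)$.
\item[(iii)] If all graph-level networks agree on $G$ and $G'$, then $G\approx G'$. If $F(G)_j=F(G')_k$ for all node-level networks $F$, then $G\approx G'$ and the nodes $u_j$ and $u'_k$ have the same color.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), use the identity embedding. Finitely many feature maps can be run in parallel by concatenation, after padding with layers that change nothing. Hence, given $G$ and $G'$, a single feature map $\theta$ separates any two of their nodes that have the same type and different colors. There are finitely many nodes, so some continuous function $\chi_K$ of $\theta$ is the indicator of color $K$ among the nodes of that type.

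Append a layer whose messages are $\chi_K(\theta)$, and whose updates keep their first argument and record the incoming sums. All six directions between node types occur in a layer. Thus the sum in (ii) is a coordinate of a feature map on $G$ and $G'$, or is zero when $J$ and $K$ have the same type. This proves (ii).

For (iii), append instead a layer that outputs $\chi_K(\theta)$. Either kind of readout can then return $|G(K)|$. A node-level readout can also return any coordinate of any feature map at $u_j$.
\end{proof}

Partition $\{0,\dots,m\}$ into \emph{classes}: the set $\{0\}$, and the index sets of the constraint colors. Let $I(i)$ be the class of $i$. Let $\Pi$ be the orthogonal projection onto $S=S(G)$. It averages a vector over each color class of variables.

\begin{lemma}\label{lem:gradient}
Let $y\in S$, and write $y_J$ for its value on the variables of color $J$.
\begin{itemize}
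\item[(i)] Functions in the same class agree on $S$. If $G\approx G'$, their restrictions to $S(G)$ and $S(G')$, written in the variables $y_J$, have the same objective, bounds and set of constraints.
\item[(ii)] For every class $I$, we have $\sum_{i\in I}\nabla f_i(y)\in S$.
\item[(iii)] For all $i$ and all $\eta\in\R^n$, we have $\nabla f_i(y)^\top\Pi\eta=|I(i)|^{-1}\sum_{i'\in I(i)}\nabla f_{i'}(y)^\top\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J$ and $K$ range over the variable and quadratic colors that occur in $G$, and identify a constraint color with its class. By Lemma~\ref{lem:colors}, each monomial of color $K$ has the value $y_K\coloneqq\prod_Jy_J^{w(K,J)}$ at $y$. The bounds, the objective coefficients $p_J,a_K$ and the constants $b_I$ depend only on colors. Therefore
\begin{align*}
f_0(y)&=\sum_J|G(J)|\,p_Jy_J+\sum_K|G(K)|\,a_Ky_K,\\
f_i(y)&=b_I+\sum_Jw(I,J)y_J+\frac12\sum_Kw(I,K)y_K\qquad(c_i\in G(I)).
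\end{align*}
This proves (i).

Let $y_{K\setminus J}$ be the product $y_K$ with one factor $y_J$ removed, or $0$ if $w(K,J)=0$. For $u_j\in G(J)$ and $v\in G(K)$, the $j$-th partial derivative of the monomial $v$ at $y$ is $w(u_j,v)y_{K\setminus J}$. Hence
\[
\partial_jf_0(y)=p_J+\sum_Ka_Kw(J,K)y_{K\setminus J},\qquad
\sum_{i\in I}\partial_jf_i(y)=w(J,I)+\frac12\sum_Kw(K,I)w(J,K)y_{K\setminus J}.
\]
Both expressions depend on $j$ only through $J$, which proves (ii).

By (i), the derivative $\nabla f_i(y)^\top\Pi\eta$ equals its average over the class of $i$. By (ii), the projection $\Pi$ can be dropped from that average. This proves (iii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

Call a nonempty box \emph{balanced} if variables of the same color have the same side. The box $B$ is balanced, and $\Pi$ maps every balanced box into itself. For $x\in\R^n$, let $B(x)$ be the smallest balanced box containing $x$. Its side for a color runs from the smallest to the largest entry of $x$ of that color, so it is compact. Put $\bar f_i(x)=\max_{i'\in I(i)}f_{i'}(x)$.

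\medskip\noindent\textbf{Claim.} \emph{If $f_0,\dots,f_m$ are hidden convex on a balanced box $B'$ and $x\in B'$, then some $y\in B'\cap S$ satisfies $f_i(y)\le\bar f_i(x)$ for $i=0,\dots,m$.}

\medskip\noindent\textbf{Case (b).} The function $\tau(y)=\max_i\,(f_i(y)-\bar f_i(x))$ has bounded sublevel sets in the nonempty closed set $B'\cap S$. Let $y$ minimize it there, and suppose that $\tau(y)>0$. By Lemma~\ref{lem:gradient}(i), the set $A$ of indices attaining the maximum is a union of classes.

Choose $t_x,t_y\in C$ with $\Theta(t_x)=x$ and $\Theta(t_y)=y$. Put $\gamma(s)=\Theta((1-s)t_y+st_x)$ and $\eta=\gamma'(0)$. Since $f_i\circ\gamma$ is convex on $[0,1]$,
\[
\nabla f_i(y)^\top\eta\le f_i(x)-f_i(y)\le-\tau(y)\qquad(i\in A).
\]
The first inequality is the familiar invexity of hidden convex functions; see \citet{hanson} and \citet{fhh}. Lemma~\ref{lem:gradient}(iii) now gives $\nabla f_i(y)^\top\Pi\eta\le-\tau(y)<0$ for all $i\in A$. The curve $\Pi\gamma(s)$, $s\in[0,1]$, stays in $B'\cap S$ and leaves $y$ with velocity $\Pi\eta$. So $\tau(\Pi\gamma(s))<\tau(y)$ for small $s>0$, a contradiction.

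\medskip\noindent\textbf{Case (a).} Choose points $x^\nu\to x$ in the relative interior of $B'$. Each $B(x^\nu)$ lies in that relative interior, and is the image of a compact box under the coordinatewise substitution. Thus (b) holds on $B(x^\nu)$. We obtain $y^\nu\in B(x^\nu)\cap S$ with $f_i(y^\nu)\le\bar f_i(x^\nu)$ for all $i$. The sequence $y^\nu$ is bounded, and any limit point proves the claim.

\medskip
If $x$ is feasible, then $\bar f_i(x)\le0$ for $i\ge1$, and $\bar f_0(x)=f_0(x)$. The claim with $B'=B$ therefore proves the lemma for hidden convex instances.

For an instance of a convexifiable family, it suffices to find a balanced box $B'\subseteq B(x)$ on which (a) holds, and a point $x'\in B'$ with $f_i(x')\le f_i(x)$ for all $i$. We then apply the claim to $x'$.

In case (I), replace each side $[L,U]$ of $B(x)$ by $[L',U']$, where $L'$ and $U'$ are obtained by clipping $\alpha$ and $\beta$ to $[L,U]$. Move the coordinates of $x$ one at a time to the nearest points of the new sides. If $x_j<L'$, then $L'\le\alpha$. If $x_j>U'$, then $U'\ge\beta$. So no move increases any $f_i$. Each new side is a point of $D$ or has its interior in $(\alpha,\beta)$. Hence (a) holds with restrictions of $\varphi$.

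In case (II), if $L<a<U$, replace $[L,U]$ by the longer of $[L,a]$ and $[a,U]$, taking the latter in case of a tie. Reflect the coordinates that lie outside the new side about $a$. This puts them in the new side and changes no $f_i$. Then (a) holds with $\varphi_j(t)=a\pm\sqrt t$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Ordering the colors.} The space of pairs $((G,u_j),(G',u'_k))$ is second countable. The pairs with different colors form the union of the open sets $\{\theta(G,u_j)\ne\theta(G',u'_k)\}$, where $\theta$ ranges over scalar feature maps. By Lindel\"of's theorem, countably many maps $\theta_1,\theta_2,\dots$ give the same union. Order the variable colors lexicographically by the values of these maps. Each $G$ then determines an ordered partition $\pi(G)$ of $[n]$.

Within a stratum, the condition that $u_j$ and $u_k$ have the same color is closed. The condition that the color of $u_j$ precedes that of $u_k$ is a countable union of intersections of a closed set with an open set, so it is $F_\sigma$. Hence each set $\{G:\pi(G)=\pi\}$ in a stratum is $\sigma$-compact.

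\medskip\noindent\textbf{Restricted targets.} For an ordered partition $\pi$ of $[n]$, restrict \eqref{eq:qcqp} to vectors that are constant on the cells of $\pi$. Let $\Psi^\pi_{\mathrm{feas}},\Psi^\pi_{\mathrm{bound}},\Psi^\pi_{\mathrm{opt}}$ be the three scalar targets of this restricted problem. If it has optimal solutions, those of least norm form a nonempty compact set. Let $\Psi^\pi_{\mathrm{sol}}$ be the member of this set whose values on the ordered cells are lexicographically least. Otherwise put $\Psi^\pi_{\mathrm{sol}}=0$. For each of the four targets, define $\Psi(G)=\Psi^{\pi(G)}(G)$ on all of $\cG$.

Suppose that $G\approx G'$. By Lemma~\ref{lem:gradient}(i), the two restricted problems coincide in the variables $y_J$. The squared norm $\sum_J|G(J)|y_J^2$ and the order of the colors also coincide. So the scalar targets $\Psi$ agree on $G$ and $G'$. Likewise, $\Psi_{\mathrm{sol}}(G)_j=\Psi_{\mathrm{sol}}(G')_k$ whenever $u_j$ and $u'_k$ have the same color.

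\medskip\noindent\textbf{Covering by compact sets.} On a stratum, each $\Psi^\pi$ is defined by a first-order formula over the ordered field of reals. By the Tarski--Seidenberg theorem it is semialgebraic. The domain of a semialgebraic map has a finite semialgebraic partition such that the restriction to each part is continuous \citep[Chapters 2 and 3]{vdd}. Semialgebraic sets are $\sigma$-compact.

Intersect these parts with the sets $\{\pi(G)=\pi\}$. This partitions $\cG$ into countably many $\sigma$-compact sets $P_1,P_2,\dots$, on each of which the restriction of $\Psi$ is continuous. In particular, $\Psi$ is Borel. Write $P_s$ as an increasing union of compact sets $P_{s,r}$, and put $\mathcal C_r=\bigcup_{s\le r}P_{s,r}$. The sets $\mathcal C_r$ increase to $\cG$. Each is a finite union of disjoint compact sets on which $\Psi$ is continuous, so $\Psi|_{\mathcal C_r}$ is continuous.

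\medskip\noindent\textbf{Approximation.} We use the Stone--Weierstrass theorem in the following form. Let $\mathcal A$ be an algebra of continuous real functions on a compact space, containing the constants. Then $\mathcal A$ uniformly approximates every continuous function that takes equal values at any two points not separated by $\mathcal A$.

The graph-level networks form such an algebra on $\mathcal C_r$, because two networks can be run in parallel and their readouts added or multiplied. The maps $(G,j)\mapsto F(G)_j$ given by node-level networks form such an algebra on the compact space $\{(G,j):G\in\mathcal C_r,\ u_j\in V_1(G)\}$. Lemma~\ref{lem:colors}(iii) and the invariance of $\Psi$ verify the hypothesis in both cases. We obtain networks $F_r$ with $\|F_r-\Psi\|_\infty\le1/r$ on $\mathcal C_r$. Thus $F_r(G)\to\Psi(G)$ for every $G\in\cG$.

\medskip\noindent\textbf{Identifying the limit.} Let $G\in\cH$. By Lemma~\ref{lem:key}, the original and restricted problems have the same feasibility and the same infimum, and one attains the infimum if and only if the other does. So $\Psi(G)=\Phi(G)$ for the scalar targets, and $\Psi_{\mathrm{sol}}(G)$ is optimal whenever an optimal solution exists.

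Suppose also that $G$ is convex, with least-norm optimal solution $x^*$. Put $y=\Pi x^*\in B$. Since $x^*-y\perp S$, convexity and Lemma~\ref{lem:gradient} give $|I|f_i(y)\le\sum_{i'\in I}f_{i'}(x^*)$ for every class $I$ and $i\in I$. So $y$ is optimal and $\|y\|\le\|x^*\|$. By uniqueness, $x^*=y\in S$, and hence $\Psi_{\mathrm{sol}}(G)=x^*$. Thus $\Phi_{\mathrm{sol}}\coloneqq\Psi_{\mathrm{sol}}$ is a solution mapping for $\cH$.

The last assertion of the theorem holds because almost sure convergence implies convergence in probability. \qed

\section{Proof of propositions in Section~\ref{sec:negative}}\label{app:negative}

The set $\cK$ is closed under sums, nonnegative multiples, addition of constants, injective renaming of variables, and fixing of variables in $D$. Hence, for each $a\in W$, we can choose univariate functions $g_a^+,g_a^-\in\cK$ of the form
\begin{equation}\label{eq:unary}
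g_a^\pm(a+s)=\pm s+\kappa_a^\pm s^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

Assume that there is no saddle and that (II) fails. We prove (I). Let $O$ be the interior of $D$.

\medskip\noindent\textbf{Step 1: the interval $(\alpha,\beta)$.}
Suppose that some $a\in O$ lies in neither $W_+$ nor $W_-$. For every term $f$ and every $j$, the affine function $\partial_jf$ then vanishes on $\{x\in D^r:x_j=a\}$. So it is a multiple of $x_j-a$, and (II) holds. Hence $W_+\cup W_-=O$.

Next, \emph{no strictly concave univariate $g\in\cK$ has a critical point $a\in O$}. Otherwise, choose a univariate $g_1\in\cK$ with $g_1'(a)\ne0$. For small $s>0$, the function $g+sg_1$ is strictly concave, and its critical point $a_s$ satisfies $a_s\in O$ and $g_1'(a_s)\ne0$. Since $g'(a_s)=-sg_1'(a_s)$, we have $a_s\in W$. This is a saddle.

So the derivative of each univariate member of $\cK$ is nondecreasing or has no zero in $O$. Within $O$, the open set $W_+$ is therefore closed upward, and the open set $W_-$ is closed downward. Write $W_+=O\cap(\alpha,\infty)$ and $W_-=O\cap(-\infty,\beta)$ with $\alpha,\beta\in[\inf D,\sup D]$. Since these sets cover $O$, we have $\alpha\le\beta$ and $W=(\alpha,\beta)$. The monotonicity required in (I) follows from the definition of $W_\pm$. It remains to construct $\varphi$ when $\alpha<\beta$.

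\medskip\noindent\textbf{Step 2: gluing across scales.}
A \emph{test} is a triple $(g,x,h)$, where $g\in\cK$ has $r$ variables, $x\in W^r$ and $h\in\R^r$. To a test we attach a number $q$ and a finitely supported function $\mu:W\to\R$:
\[
q=h^\top\nabla^2g\,h,\qquad \mu(a)=\sum_{j:\,x_j=a}\partial_jg(x)\,h_j^2 .
\]

\begin{lemma}\label{lem:glue}
If some test has $\mu=0$ and $q<0$, then there is a saddle.
\end{lemma}

\begin{proof}
Fix every variable with $h_j=0$ at the value $x_j$. This changes neither $q$ nor $\mu$, so we may assume that all $h_j\ne0$. Let $\mathbb G$ be the multiplicative group generated by $h_1,\dots,h_r$. It is isomorphic to the product of some $\mathbb Z^d$ and a finite group. Given $\epsilon>0$, a large cube times the finite factor is a nonempty finite set $\Sigma\subseteq\mathbb G$ (a F{\o}lner set) with
\[
|h_j\Sigma\mathbin{\triangle}\Sigma|\le\epsilon|\Sigma|\qquad(j\in[r]).
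\]
Introduce variables $z_{a,t,c}$ for $a\in\{x_1,\dots,x_r\}$, $t\in\bigcup_jh_j\Sigma$ and $c\in\mathbb Z/r\mathbb Z$. Define
\[
\hat g(z)=\sum_{s\in\Sigma}\ \sum_{c\in\mathbb Z/r\mathbb Z}s^{-2}\,
g\big(z_{x_1,\,sh_1,\,c+1},\ \dots,\ z_{x_r,\,sh_r,\,c+r}\big).
\]
The third index makes the arguments of each summand distinct, so $\hat g\in\cK$. Consider the point $z^\circ_{a,t,c}=a$ and the direction $\hat h_{a,t,c}=t$. The summand with index $(s,c)$ sees the point $x$ and the direction $sh$. Therefore
\begin{equation}\label{eq:glue}
\hat h^\top\nabla^2\hat g\,\hat h=r|\Sigma|q,\qquad
\frac{\partial\hat g}{\partial z_{a,t,c}}(z^\circ)=t^{-2}\sum_{j:\ x_j=a,\ t\in h_j\Sigma}\partial_jg(x)\,h_j^2 .
\end{equation}
If $t\in\bigcap_jh_j\Sigma$, this derivative is $t^{-2}\mu(a)=0$. Every other $t$ in $\bigcup_jh_j\Sigma$ lies in some $h_j\Sigma\mathbin{\triangle}\Sigma$. So at most $r^3\epsilon|\Sigma|$ partial derivatives of $\hat g$ at $z^\circ$ are nonzero.

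Let $R=\sum_j|\partial_jg(x)|h_j^2$, and let $\kappa$ be the largest of the numbers $|\kappa_{x_j}^\pm|$. Neither depends on $\epsilon$. For each variable $z_{a,t,c}$ with a nonzero derivative $\lambda$, add to $\hat g$ the function $|\lambda|\,g_a^{\pm}(z_{a,t,c})$, with the sign opposite to that of $\lambda$. This cancels the derivative. By \eqref{eq:glue}, it raises the second derivative along $\hat h$ by at most $2\kappa|\lambda|t^2\le2\kappa R$.

The resulting member of $\cK$ is stationary at $z^\circ$, all of whose coordinates lie in $W$. Its second derivative along $\hat h$ is at most $|\Sigma|(rq+2\kappa Rr^3\epsilon)$, which is negative for small $\epsilon$.
\end{proof}

\noindent\textbf{Step 3: solving \eqref{eq:psi}.}
Let $\mathcal V$ be the vector space of finitely supported functions on $W$, and let $\mathbf 1_a$ be the indicator of $a$. The pairs $(\mu,q)$ that arise from tests form a convex cone $\mathcal T\subseteq\mathcal V\times\R$. Indeed, we may scale $g$, and we may add tests on disjoint sets of variables. The tests $(g_a^\pm,a,1)$ have $\mu=\pm\mathbf 1_a$, so every $\mu\in\mathcal V$ occurs. Put
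\[
p(\mu)=\inf\{q:(\mu,q)\in\mathcal T\}.
\]
By Lemma~\ref{lem:glue}, we have $q+q'\ge0$ whenever $(\mu,q)$ and $(-\mu,q')$ lie in $\mathcal T$. So $p$ is finite and $p(0)=0$. Since $\mathcal T$ is a convex cone, $p$ is sublinear. The Hahn--Banach theorem gives a linear functional $\Lambda\le p$ on $\mathcal V$. Set $\psi(a)=-\Lambda(\mathbf 1_a)$. The inequality $q\ge\Lambda(\mu)$ is exactly \eqref{eq:psi}, which therefore holds for every test.

\medskip\noindent\textbf{Step 4: regularity.}
For $a,b\in W$, inequality \eqref{eq:psi} gives $2\kappa_a^\pm+\psi(b)(g_a^\pm)'(b)\ge0$. For $b$ near $a$, the two derivatives are near $\pm1$. So $\psi$ is locally bounded. The function
\[
\psi^*(a)=\lim_{\epsilon\downarrow0}\ \sup_{b\in W,\ |b-a|<\epsilon}\psi(b)
\]
is locally bounded and upper semicontinuous, and hence Borel. Given a test $(g,x,h)$, choose for each $j$ a sequence $x_j^\nu\to x_j$ with $\psi(x_j^\nu)\to\psi^*(x_j)$. Passing to the limit shows that \eqref{eq:psi} also holds for $\psi^*$. We replace $\psi$ by $\psi^*$.

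\medskip\noindent\textbf{Step 5: the change of variable.}
Fix $a_0\in W$ and put $\omega(x)=\int_{a_0}^x\psi$. This function is locally Lipschitz, and $\omega'=\psi$ almost everywhere. The map $x\mapsto\int_{a_0}^xe^{-\omega}$ is a $C^1$ diffeomorphism from $W$ onto an open interval. Let $\varphi$ be its inverse, so that $\varphi'=e^{\omega\circ\varphi}$.

Let $g\in\cK$. Along a line segment $t+sd$ in the new coordinates, put $x_j(s)=\varphi(t_j+sd_j)$. Then $x_j'=d_je^{\omega(x_j)}$ is locally Lipschitz, and $x_j''=\psi(x_j)(x_j')^2$ for almost every $s$. This is trivial if $d_j=0$. Otherwise it holds because $s\mapsto x_j(s)$ is a $C^1$ diffeomorphism, so preimages of null sets are null. Thus $(g\circ x)'$ is locally Lipschitz, and by \eqref{eq:psi}
\[
(g\circ x)''=(x')^\top\nabla^2g\,x'+\sum_j\psi(x_j)\,\partial_jg(x)\,(x_j')^2\ge0
\]
almost everywhere. So $g\circ x$ is convex. The segment was arbitrary, and (I) follows. \qed

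\subsection{Proof of Proposition~\ref{prop:hard}}

We magnify a small neighborhood of the saddle. At that scale, the functions \eqref{eq:unary} imitate linear inequalities, and the negative curvature forces Boolean choices. We then apply the parity construction of \citet{cfi}.

\medskip\noindent\textbf{Step 1: blocks.}
Let $(g,a)$ be a saddle in $r$ variables, and put $A=\nabla^2g$. After renumbering the variables and scaling $g$, there is a vector $h$ with $h_1=\|h\|_\infty=1$ and $\frac12h^\top Ah=-1$. Let $|A|$ be the sum of the absolute values of the entries of $A$. Let $\kappa\ge1$ bound all $|\kappa^\pm_{a_j}|$.

Given a number $M$ of blocks, choose $\epsilon>0$ so small that all intervals $[a_j-\epsilon,a_j+\epsilon]$ lie in $D$, and that $\eta\coloneqq3\kappa\epsilon$ satisfies
\begin{equation}\label{eq:small}
\eta\le\tfrac14,\qquad 2\eta|A|M\le\tfrac14 .
\end{equation}
A \emph{block} has variables $z_j\in[a_j-\epsilon,a_j+\epsilon]$ for $j\in[r]$. It also has its own auxiliary variables, with equal lower and upper bounds, which supply the fixed arguments of $g$ and of the $g_{a_j}^\pm$. In this way these functions are realized as $\Gamma$-functions, identically in all blocks. In each block, put
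\[
\zeta=(z-a)/\epsilon\in[-1,1]^r,\qquad t=\zeta_1,\qquad E=\epsilon^{-2}\big(g(z)-g(a)\big)=\tfrac12\zeta^\top A\zeta .
\]

Consider a linear inequality $\sum_jc_j\zeta_j\le b$ with $\sum_j|c_j|\le3$, whose variables may come from several blocks. Its \emph{surrogate} is the constraint
\[
\epsilon^{-1}\sum_{j:\,c_j\ne0}|c_j|\,g_{a_j}^{\operatorname{sign}c_j}(z_j)\le b+\eta,
\]
which is given by a $\Gamma$-function. By \eqref{eq:unary}, its left side differs from $\sum_jc_j\zeta_j$ by at most $\eta$ on the box. So the inequality implies its surrogate, and the surrogate implies $\sum_jc_j\zeta_j\le b+2\eta$.

\medskip\noindent\textbf{Step 2: encoding a formula.}
Let $T$ be a CNF formula with three distinct Boolean variables in each clause. Take one block for each literal $\ell$, so that $M$ is twice the number of Boolean variables. The instance $G(T)$ minimizes $\sum_\ell E_\ell$ subject to the surrogates of
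\begin{align*}
\pm(\zeta_j-h_j\zeta_1)&\le0&&\text{in each block, for }2\le j\le r,\\
\pm(t_\xi+t_{\neg\xi})&\le0&&\text{for each Boolean variable }\xi,\\
-t_{\ell_1}-t_{\ell_2}-t_{\ell_3}&\le1&&\text{for each clause }\ell_1\vee\ell_2\vee\ell_3 .
\end{align*}
The instance $G'(T)$ has the additional constraints $E_\ell\le-1$ for all $\ell$. Removing the constant term of the objective, as \eqref{eq:qcqp} requires, shifts all values by the same amount for formulas with the same $M$. We ignore this shift.

The point $\zeta=0$ is feasible for $G(T)$. If $T$ is satisfiable, put $\zeta=h$ in the blocks of true literals and $\zeta=-h$ in the others. This point is feasible for both $G(T)$ and $G'(T)$, and it has value $-M$.

Conversely, consider any feasible point of $G(T)$. In each block $\|\zeta-th\|_\infty\le2\eta$, so
\[
|E+t^2|=\tfrac12\big|(\zeta-th)^\top A(\zeta+th)\big|\le2\eta|A| .
\]
If some $|t_\ell|\le1/2$, then by \eqref{eq:small} the objective is at least $-(M-1)-\frac14-\frac14=-M+\frac12$. Suppose instead that all $|t_\ell|>1/2$. Since $|t_\xi+t_{\neg\xi}|\le2\eta\le1/2$, the numbers $t_\xi$ and $t_{\neg\xi}$ have opposite signs. In each clause $t_{\ell_1}+t_{\ell_2}+t_{\ell_3}\ge-3/2$, so one of the three is positive. The signs therefore give a satisfying assignment.

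Hence, if $T$ is unsatisfiable, the optimal value of $G(T)$ is at least $-M+\frac12$, and $G'(T)$ is infeasible.

\medskip\noindent\textbf{Step 3: two parity formulas.}
There is $\iota>0$ such that, for every large even $N$, some simple $3$-regular graph $H$ on $N$ vertices has at least $\iota|Y|$ edges leaving each set $Y$ of at most $N/2$ vertices \citep{bol}. If every component of $H-X$ has at most $N/2$ vertices, then $\iota(N-|X|)\le3|X|$. So we can choose $N\ge k$ with $N=O(k)$ such that, whenever $|X|\le2(k+1)$, the graph $H-X$ has a component with more than $N/2$ vertices. Call it the \emph{large component}. It can only grow when $X$ shrinks.

Give each edge $e$ of $H$ a Boolean variable $\xi_e$. For $\sigma:V(H)\to\{0,1\}$, let $T_\sigma$ express the equations $\sum_{e\ni s}\xi_e\equiv\sigma(s)\pmod 2$ for all vertices $s$. At $s$ it has the four clauses on the three incident edges whose number of negations differs in parity from $\sigma(s)$. Fix a vertex $o$. Let $T_0$ be the formula for $\sigma=0$, and let $T_1$ be the formula for the indicator of $o$. Then $T_0$ is satisfiable. Summing all equations shows that $T_1$ is not.

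Put $G_b=G(T_b)$ and $G_b'=G'(T_b)$ for $b\in\{0,1\}$, with $M=3N$ and the same $\epsilon$. Every monomial involves a single block, so these graphs have $O(k)$ nodes. Step 2 gives the statements on feasibility and optimal values in (i) and (ii).

\medskip\noindent\textbf{Step 4: indistinguishability.}
We use the bijective game with $k+1$ pairs of pebbles. In each round, Spoiler lifts a pair, Duplicator names a bijection between the two node sets, and Spoiler places the pair on a node and its image. The test $k$-WL fails to distinguish two graphs if and only if Duplicator can keep the pebbled nodes in a label-preserving partial isomorphism forever \citep{cfi,hella}. The following strategy works for both pairs of graphs.

Give each node a \emph{location} in $H$. A clause constraint is located at its vertex. Every other node belongs to one or both blocks of a single edge, and is located at that edge. Say that an edge set $Z$ has \emph{defect} $d\in V(H)$ if
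\[
\deg_Z(s)\equiv\mathbf 1_o(s)+\mathbf 1_d(s)\pmod2\qquad\text{for all vertices }s.
\]
Exchange the blocks of $\xi_e$ and $\neg\xi_e$ for every $e\in Z$. This preserves all constraints located at edges. At every vertex other than $d$, it maps the clauses of $T_0$ to those of $T_1$. Match the four clauses at $d$ arbitrarily. We obtain a bijection $\pi_Z$ that preserves locations and is an isomorphism on the nodes not located at $d$.

Let $X$ consist of the pebbled vertex locations and the endpoints of the pebbled edge locations, so that $|X|\le2(k+1)$. Duplicator maintains a set $Z$ such that the pebbles agree with $\pi_Z$ and the defect $d$ lies in the large component of $H-X$. This guarantees a partial isomorphism. Initially $Z=\emptyset$ and $d=o$, which is allowed because $H$ is connected.

When Spoiler lifts a pair, $X$ shrinks to some $X'$, and $d$ lies in the large component of $H-X'$. For each location $\lambda$, let $X_\lambda$ be $X'$ together with the one or two vertices of $\lambda$. Choose $d_\lambda$ in the large component of $H-X_\lambda$, and a path $P_\lambda$ from $d$ to $d_\lambda$ in $H-X'$. The set $Z_\lambda=Z\mathbin{\triangle}P_\lambda$ has defect $d_\lambda$. No edge of the path meets $X'$, so $\pi_{Z_\lambda}$ agrees with $\pi_Z$ on the remaining pebbles.

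Duplicator names the map that equals $\pi_{Z_\lambda}$ on the nodes at each location $\lambda$. It is a bijection, because each $\pi_{Z_\lambda}$ preserves locations. If Spoiler plays at location $\lambda$, the invariant holds with $Z_\lambda$. This completes the proof of (i) and (ii).

\medskip\noindent\textbf{Step 5: solutions.}
Let $e$ be an edge on a cycle of $H$. Exchanging the blocks along that cycle re-indexes $G_0$ into itself. So an equivariant model gives the same value to $z_1$ in the blocks of $\xi_e$ and $\neg\xi_e$. An optimal solution of $G_0$ has value at most $-M$. By Step 2, its entries $t_{\xi_e}$ and $t_{\neg\xi_e}$ have opposite signs and absolute values above $1/2$. Its two values of $z_1$ therefore differ by more than $\epsilon$. This proves (iii) with $\delta=\epsilon/2$. \qed

\subsection{Proof of Corollary~\ref{cor:line}}\label{app:line}

If all terms are convex, then (I) holds with $\alpha=-\infty$, $\beta=\infty$ and $\varphi$ the identity. Case (II) is convexifiable by definition.

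Conversely, suppose that there is no saddle, that (II) fails, and that some term $f$ is nonconvex. A strictly concave univariate quadratic has a critical point in $\R$. By Step 1 of Appendix~\ref{app:rigid}, the diagonal of $\nabla^2f$ is therefore nonnegative. So some off-diagonal entry, say in position $(j,k)$, is nonzero. Varying $x_k$ then gives $\partial_jf$ either sign at every value of $x_j$, and hence $W=\R$.

Take a minimal principal submatrix of $\nabla^2f$ that is not positive semidefinite. Its proper principal minors are nonnegative, so its determinant is negative. Fix all other variables at $0$. The resulting member of $\cK$ has an invertible Hessian with a negative eigenvalue. It therefore has a stationary point, which is a saddle. This is a contradiction. \qed

\end{document}
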